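\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem*{informal}{Theorem 1*}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\dd}{\mathrm{d}}

\title{Stochastic Modified Equations for Dropout:\\ A Short Proof via the Gradient Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dropout turns gradient descent into a random iteration. Zhang, Li, Luo and Xu identified two stochastic differential equations that approximate this iteration weakly, with orders one and two in the learning rate. In this work, we give a short, self-contained proof of their theorem. The iteration and the diffusions are stopped on leaving a ball and compared with one explicit function built from the gradient flow. The same comparison, applied to a quartic test function, bounds the probability of leaving the ball. Only Taylor's formula, It\^o's formula and the basic theory of ordinary differential equations are used. The proof needs no derivative bounds for Markov semigroups and no moment estimates. It therefore removes the moment assumption from the theorem and applies on every finite time interval.
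\end{abstract}

\section{Introduction}

Dropout trains a neural network (NN) by switching off a fresh random set of neurons at every gradient step \citep{srivastava}. For a small learning rate $\eps$, the law of the iterates can be described by a stochastic modified equation (SME), which is a diffusion with noise of size $\sqrt{\eps}$. The main theorem of \citet{zhang} provides two such equations for two-layer NNs, with weak errors $O(\eps)$ and $O(\eps^2)$.

The difficulty in such a theorem is the passage from one step to $O(1/\eps)$ steps. Usually the test function is propagated by a Markov semigroup, whose derivatives must then be bounded on the whole parameter space. This is awkward for dropout. The drift is in general not globally Lipschitz, and the noise covariance may degenerate, so that its square root need not be smooth.

In this paper, we propagate the test function by the deterministic gradient flow and add one correction term. Up to the exit time from a fixed ball, the resulting function is almost a martingale along dropout and along the SMEs (Proposition~\ref{prop:stopped}). This is our only stochastic estimate. Applied to the fourth power of the distance from the endpoint of the gradient flow, it shows that exits are rare (Proposition~\ref{prop:exit}). Applied to the given test function, it then yields both orders of accuracy (Theorem~\ref{thm:main}).

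\section{Related works}

Several proofs of SME approximations are available for stochastic gradient descent (SGD). \citet{li2017,li2019} introduce the framework and the second-order drift used below. The proof in the later paper assumes globally Lipschitz coefficients and combines moment matching, moment bounds, mollification and derivative bounds for the diffusion semigroup. \citet{gess} avoid the matrix square root by changing the driving noise, and work with coefficients having bounded derivatives. For dropout, \citet{zhang} assume bounded sixth moments and sum one-step expansions. That summation calls for the one-step bound at the propagated test functions, whose derivatives are not estimated in the arXiv version.

The shortest earlier argument that we know is that of \citet[Theorems~2.1 and~2.2]{feng2018}. It propagates $\cC^6$ bounds through the discrete semigroup and expands the diffusion semigroup to second order. Its hypothesis, that the random losses are bounded in $\cC^7(\R^D)$, fails for dropout. To adapt it, one would also cut off the losses, identify the cut-off processes with the original ones before exit, and prove an $O(\eps^2)$ exit estimate for the chain and for the diffusion. Our proof has no semigroup bounds, second-order semigroup expansion or cut-off, and its exit estimate is a consequence of the comparison itself.

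The work closest in method is that of \citet{feng2020}, which builds on weak backward error analysis \citep{debussche}. Our comparison function and the equation it satisfies are theirs. They prove that it approximates SGD to second order, uniformly in time, when local strong convexity traps the iterates in a ball. \citet{ankirchner} compute related first-order error terms, and small-noise expansions of this kind are classical \citep{fleming}. Bounding an exit probability through a nonnegative stopped process is the usual Lyapunov argument \citep{kushner}. What we add is the observation that the stopped expansion serves the iteration and the diffusions alike and supplies its own Lyapunov function. This makes convexity and growth conditions unnecessary.

\section{Preliminary}

\subsection{Notations}

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, $\otimes$ for the outer product, and $M:M'$ for the Frobenius inner product. The space $\cC_b^k(\R^D)$ consists of the $\cC^k$ functions with $\|g\|_{\cC^k}:=\sum_{|\beta|\le k}\|\partial^\beta g\|_\infty<\infty$. For a function of $(s,z)\in\R\times\R^D$, the symbol $\nabla$ differentiates in $z$, and $\bar\nabla$ differentiates in $(s,z)$.

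\subsection{Two-layer neural networks and dropout}

Fix data $\{(x_i,y_i)\}_{i=1}^n\subset\R^d\times\R$, a width $m$, a probability $p\in(0,1]$ and an activation $\sigma\in\cC^\infty(\R)$. The parameter is $\theta=(a_r,w_r)_{r=1}^m\in\R^D$, where $D=m(d+1)$. A mask $\eta\in\R^m$ has independent coordinates, each equal to $1/p$ with probability $p$ and to $0$ otherwise. The masked loss is
\[
R(\theta;\eta):=\frac1{2n}\sum_{i=1}^n\Big(\sum_{r=1}^m(\eta)_r\,a_r\sigma(w_r^{\mathsf T}x_i)-y_i\Big)^2 .
\]
Given a point $\theta_0\in\R^D$ and independent copies $\eta_1,\eta_2,\dots$ of $\eta$, dropout is the iteration
\begin{equation}\label{eq:dropout}
\theta_{k+1}=\theta_k-\eps\nabla R(\theta_k;\eta_{k+1}).
\end{equation}

\section{Stochastic modified equations for dropout}

\subsection{Modified loss}

The coordinates of $\eta$ are independent, with mean $1$ and variance $(1-p)/p$. Hence the mean of the masked loss is
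\[
L(\theta):=\E R(\theta;\eta)=\frac1{2n}\sum_{i=1}^n\Big(\sum_{r=1}^m a_r\sigma(w_r^{\mathsf T}x_i)-y_i\Big)^2+\frac{1-p}{2np}\sum_{i=1}^n\sum_{r=1}^m a_r^2\,\sigma(w_r^{\mathsf T}x_i)^2 ,
\]
which is the modified loss of \citet{zhang}. Let $\Sigma(\theta)$ be the covariance matrix of $\nabla R(\theta;\eta)$. Since $\eta$ takes finitely many values, $L$ and $\Sigma$ are smooth and $\E\nabla R(\theta;\eta)=\nabla L(\theta)$.

\subsection{Stochastic modified equations}

For $\alpha\in\{1,2\}$, the SME with index $\alpha$ is
\begin{equation}\label{eq:sme}
\dd\Theta_s=-\nabla\Big(L+\frac{(\alpha-1)\eps}{4}|\nabla L|^2\Big)(\Theta_s)\,\dd s+\sqrt{\eps}\,\Sigma(\Theta_s)^{1/2}\,\dd W_s,\qquad\Theta_0=\theta_0,
\end{equation}
where $W$ is a standard Brownian motion in $\R^D$. By a solution on $[0,T]$ we mean a continuous adapted solution on any filtered probability space. We allow it to explode, that is, to leave every ball by a finite time, and we set $g(\Theta_s):=0$ from that time on for every test function $g$.

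\begin{definition}\label{def:weak}
The SME is a weak approximation of order $\alpha$ on $[0,T]$ if, for each $g\in\cC_b^4(\R^D)$, there are $C,\eps_0>0$ such that
\[
|\E g(\theta_N)-\E g(\Theta_{N\eps})|\le C\eps^\alpha\qquad\text{whenever }0<\eps\le\eps_0\text{ and }N\eps\le T .
\]
\end{definition}

The result reads as follows. Its quantitative form and the complete proof are in Appendix~\ref{app:proof}.

\begin{informal}
For every $T>0$ and $\alpha\in\{1,2\}$, the SME \eqref{eq:sme} with index $\alpha$ is a weak approximation of order $\alpha$ to dropout \eqref{eq:dropout} on $[0,T]$.
\end{informal}

This contains Theorem~1* of \citet{zhang} and its formal versions, their Theorems~1 and~2.\footnote{Numbered results are quoted from arXiv versions. The factor printed as $\eta$ in the bounds of those two theorems is to be read as $\eps$ and $\eps^2$ respectively, in line with their Definition~1 and the ends of their proofs.} There $\sigma$ is smooth and also $1$-Lipschitz. The horizon is restricted to an interval on which the SME is assumed to have a unique solution and both processes are assumed to have bounded sixth moments. The test functions lie in $\cC_b^4$ for order one and in $\cC_b^6$ for order two. We keep only the smoothness of $\sigma$, and $\cC_b^4$ suffices for both orders.

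The idea is that a dropout step and the second-order SME differ from the gradient flow, to leading order, by the same operator
\begin{equation}\label{eq:B}
\cB f:=-\tfrac14\big\langle\nabla|\nabla L|^2,\nabla f\big\rangle+\tfrac12\,\Sigma:\nabla^2f .
\end{equation}
Integrating $\cB$ along the flow gives a common two-term expansion of the two expectations. This expansion involves only the derivatives of $g$ of order at most two at the endpoint of the flow. It therefore vanishes for a quartic centered at that point, and this is what controls the exit probability.

\section{Conclusion}

Both SME approximations for dropout follow from one stopped estimate, used twice. The proof relies only on the facts that the mask takes finitely many values and that each masked loss is smooth and nonnegative. With $L=\E R$ and $\Sigma=\operatorname{Cov}(\nabla R)$, it applies unchanged to deep networks with smooth activations, to other smooth nonnegative losses, and to dropout with independently drawn mini-batches. Like the original theorem, it does not cover ReLU activations, and its constants depend on the time horizon and on the network.

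\appendix

\section{Gradient Flow Expansion and Proof of the Main Theorem}\label{app:proof}

Fix $\theta_0$ and $T$. The constants $C$ and $\eps_0\le1$, and those implied by $O(\cdot)$, depend only on $\theta_0$, $T$ and the model (the data, $m$, $p$ and $\sigma$). Throughout, $0<\eps\le\eps_0$.

Besides the formulas of Taylor and It\^o, we use the following textbook facts \citep[Chapters~II and~V]{hartman}. The integral curves of a smooth vector field on $\R^D$ are unique in both time directions, are jointly smooth in time and initial point, and can be continued as long as they stay bounded.

\subsection{The Comparison Function}

Let $\phi_s(z)$ solve $\partial_s\phi_s(z)=-\nabla L(\phi_s(z))$ with $\phi_0(z)=z$. By the Cauchy--Schwarz inequality and $L\ge0$,
\[
|\phi_s(z)-z|^2\le s\int_0^s|\nabla L(\phi_r(z))|^2\,\dd r=s\big(L(z)-L(\phi_s(z))\big)\le sL(z).
\]
Hence $\phi$ is defined and smooth on $[0,\infty)\times\R^D$. By uniqueness, $\phi_r\circ\phi_s=\phi_{r+s}$ and each $\phi_s$ is injective.

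Choose an open ball $U$ containing $\{\phi_s(\theta_0):0\le s\le T\}$. Let $K$ be the concentric closed ball whose radius is larger by $1$, and let $Q:=[0,T]\times K$. Take $\eps_0$ so small that $\eps_0|\nabla R(z;\eta)|\le1$ for all $z\in K$ and all masks $\eta$. A dropout step from $U$ then lands in $K$.

For $g\in\cC^4(\R^D)$, not necessarily bounded, and with $\cB$ as in \eqref{eq:B}, define
\begin{equation}\label{eq:psi}
u(s,z):=g(\phi_s(z)),\qquad v(s,z):=\int_0^s(\cB u)(r,\phi_{s-r}(z))\,\dd r,\qquad\psi:=u+\eps v .
\end{equation}
Let $\cA f:=-\partial_sf-\langle\nabla L,\nabla f\rangle$, so that $\cA f(s,z)$ is the derivative of $f(s-h,\phi_h(z))$ at $h=0$. Replacing $(s,z)$ by $(s-h,\phi_h(z))$ leaves $u$ unchanged, and in $v$ it only changes the upper limit to $s-h$. Therefore
\begin{equation}\label{eq:transport}
\cA u=0,\qquad\cA v=-\cB u,\qquad\psi(0,\cdot)=g .
\end{equation}
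The chain rule and $\phi_r\circ\phi_{s-r}=\phi_s$ also give
\begin{equation}\label{eq:jet}
v(s,z)=\sum_{|\beta|\le2}c_\beta(s,z)\,(\partial^\beta g)(\phi_s(z)),
\end{equation}
with smooth coefficients $c_\beta$ that depend neither on $g$ nor on $\eps$. Thus $u$ is $\cC^4$ and $v$ is $\cC^2$ in $(s,z)$. Writing $[g]$ for the $\cC^4$ norm of $g$ on the compact set $\{\phi_s(z):(s,z)\in Q\}$, we have
\begin{equation}\label{eq:bounds}
\|u\|_{\cC^3(Q)}+\|v\|_{\cC^2(Q)}\le C[g].
\end{equation}

\subsection{The Stopped Estimate}

We treat three processes together. Either $X_s=\theta_{\lfloor s/\eps\rfloor}$, in which case we put $\alpha=2$, or $X$ is a solution of \eqref{eq:sme} with index $\alpha\in\{1,2\}$. Fix $t=N\eps\le T$ and let
\[
\tau:=\min\big\{t,\ \inf\{s\ge0:X_s\notin U\}\big\}.
\]
In every case $X_s\in K$ for $s\le\tau$, so no explosion occurs up to time $\tau$. Moreover, $\tau=t$ on the event $\{X_\tau\in U\}$.

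\begin{proposition}\label{prop:stopped}
For every $g\in\cC^4(\R^D)$,
\[
\big|\E\psi(t-\tau,X_\tau)-\psi(t,\theta_0)\big|\le C[g]\,\eps^\alpha .
\]
\end{proposition}

\begin{proof}
\emph{The SMEs.} Apply It\^o's formula to $\psi(t-s,X_s)$ for $0\le s\le\tau$. The stochastic integral has a bounded integrand, hence mean zero. By \eqref{eq:transport}, $(\cA+\eps\cB)\psi=\eps^2\cB v$. The drift is therefore the value at $(t-s,X_s)\in Q$ of
\[
(\cA+\eps\cB)\psi+\frac{(2-\alpha)\eps}{4}\big\langle\nabla|\nabla L|^2,\nabla\psi\big\rangle
=\eps^2\cB v+\frac{(2-\alpha)\eps}{4}\big\langle\nabla|\nabla L|^2,\nabla\psi\big\rangle .
\]
This is $O([g]\eps^\alpha)$ by \eqref{eq:bounds}, and the claim follows since $\tau\le T$.

\emph{Dropout.} For $(s,z)\in[\eps,T]\times U$, put
\[
\xi:=(-1,-\nabla R(z;\eta)),\qquad\cP f(s,z):=\E f\big((s,z)+\eps\xi\big).
\]
The vector $\xi$ has mean $\mu=(-1,-\nabla L(z))$. Its first coordinate is constant, and its remaining coordinates have covariance $\Sigma(z)$. Since $\cA=\langle\mu,\bar\nabla\rangle$ and $\nabla^2L\,\nabla L=\frac12\nabla|\nabla L|^2$, the product rule gives
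\[
\cA^2u=(\mu\otimes\mu):\bar\nabla^2u+\tfrac12\big\langle\nabla|\nabla L|^2,\nabla u\big\rangle .
\]
The left side vanishes by \eqref{eq:transport}. Hence
\[
\E(\xi\otimes\xi):\bar\nabla^2u=(\mu\otimes\mu):\bar\nabla^2u+\Sigma:\nabla^2u=2\cB u .
\]
The segment from $(s,z)$ to $(s,z)+\eps\xi$ lies in $Q$. Taylor's formula, with \eqref{eq:transport} and \eqref{eq:bounds}, now yields
\[
\cP u=u+\eps^2\cB u+O([g]\eps^3),\qquad\cP v=v-\eps\cB u+O([g]\eps^2).
\]
Thus $\cP\psi-\psi=O([g]\eps^3)$ on $[\eps,T]\times U$. For $k<N$, the event $\{\tau>k\eps\}$ equals $\{\theta_0,\dots,\theta_k\in U\}$, and $\eta_{k+1}$ is independent of $(\theta_0,\dots,\theta_k)$. Consequently,
\[
\E\psi(t-\tau,X_\tau)-\psi(t,\theta_0)=\sum_{k=0}^{N-1}\E\Big[\mathbf 1_{\{\tau>k\eps\}}\,(\cP\psi-\psi)(t-k\eps,\theta_k)\Big].
\]
Since $N\le T/\eps$, the sum is $O([g]\eps^2)$.
\end{proof}

\subsection{The Exit Probability}

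\begin{proposition}\label{prop:exit}
If $\eps_0$ is small enough, then $\Prob(X_\tau\notin U)\le C\eps^\alpha$.
\end{proposition}

\begin{proof}
Take $g(z)=|z-\phi_t(\theta_0)|^4$ in \eqref{eq:psi}. Then $[g]\le C$ uniformly in $t\le T$. The function $g$ and its derivatives of order at most two vanish at $\phi_t(\theta_0)$, so $\psi(t,\theta_0)=0$ by \eqref{eq:jet}.

Let $0\le s\le t'\le T$ and $z\in K\setminus U$. Then $z\ne\phi_{t'-s}(\theta_0)$, so $\phi_s(z)\ne\phi_{t'}(\theta_0)$ by injectivity. By compactness,
\[
\delta:=\min\big\{|\phi_s(z)-\phi_{t'}(\theta_0)|^4:\ 0\le s\le t'\le T,\ z\in K\setminus U\big\}>0 .
\]
By \eqref{eq:bounds}, we can choose $\eps_0$, independently of $t$, so that $\eps_0|v|\le\delta/2$ on $Q$. Then $\psi(t-\tau,X_\tau)\ge\delta/2$ on $\{X_\tau\notin U\}$. On $\{X_\tau\in U\}$ we have $\psi(t-\tau,X_\tau)=g(X_t)\ge0$. Proposition~\ref{prop:stopped} gives
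\[
\frac\delta2\,\Prob(X_\tau\notin U)\le\E\psi(t-\tau,X_\tau)\le C\eps^\alpha .\qedhere
\]
\end{proof}

\subsection{Accuracy of Order One and Order Two}

\begin{theorem}[Order-$1$ and order-$2$ accuracy]\label{thm:main}
For every $\theta_0\in\R^D$ and $T>0$ there are $C,\eps_0>0$ with the following property. Let $0<\eps\le\eps_0$, let $\alpha\in\{1,2\}$, and let $\Theta$ be any solution on $[0,T]$ of \eqref{eq:sme} with index $\alpha$. Then, for all $g\in\cC_b^4(\R^D)$ and all integers $0\le N\le T/\eps$,
\[
|\E g(\theta_N)-\E g(\Theta_{N\eps})|\le C\|g\|_{\cC^4}\,\eps^\alpha .
\]
\end{theorem}

\begin{proof}
Let $t=N\eps$ and define $\psi$ from $g$ by \eqref{eq:psi}. For each of the three processes $X$, the variables $g(X_t)$ and $\psi(t-\tau,X_\tau)$ agree on $\{X_\tau\in U\}$. Both are bounded by $C\|g\|_{\cC^4}$, by \eqref{eq:bounds} and $[g]\le\|g\|_{\cC^4}$. Their expectations thus differ by at most $C\|g\|_{\cC^4}\Prob(X_\tau\notin U)$. Propositions~\ref{prop:stopped} and~\ref{prop:exit} give
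\[
|\E g(\theta_N)-\psi(t,\theta_0)|\le C\|g\|_{\cC^4}\,\eps^2,\qquad
|\E g(\Theta_t)-\psi(t,\theta_0)|\le C\|g\|_{\cC^4}\,\eps^\alpha .
\]
The triangle inequality and $\eps\le1$ finish the proof.
\end{proof}

\begin{remark}
The convention $g(\Theta_t)=0$ after explosion enters only through the bound $|g(\Theta_t)|\le\|g\|_\infty$. Under the assumption of \citet{zhang} there is no explosion on $[0,T]$, and the expectations are the usual ones.
\end{remark}

\end{document}
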